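# Resolution Limits for Comparisons with the Best under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ simulated systems share input distributions estimated from the same data, their estimation errors are dependent, and comparison procedures exploit this dependence to shorten confidence intervals. This paper asks how short the intervals can be. We give the answer, up to a universal constant and at every confidence level of at least 75%, for two models. The first has normal errors with an arbitrary known covariance matrix. The second has an arbitrary unknown input distribution, and its means are expectations of bounded functions of one input observation. In both, in the worst case over mean configurations, comparing *one* prespecified system with the best of the rest is as hard as making *all* pairwise comparisons simultaneously. Plug-in intervals are therefore minimax up to a constant for every dependence structure, and no bias correction improves the worst-case order of the error in the estimated optimal value. The bounds hold in finite samples and with unlimited simulation, and they extend asymptotically to smooth parametric models. For arbitrary nonlinear models with a dominated input family, we show that comparing one system with the best of each subset of its rivals is as hard as selecting a good system, up to factors polynomial in $\log\log k$.

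*Key words:* input uncertainty, common input data effect, multiple comparisons with the best, optimality gap, minimax lower bound

## 1. Introduction

A simulation study usually ends with a recommendation, and the decision maker wants to know how the recommended system compares with the best alternative in the real world. If the input models were fitted to a finite data set, then the precision of the answer is limited however many replications are run. A wide confidence interval (CI) may thus reflect a shortage of data or an inefficient procedure. Only a lower bound that applies to all procedures can tell these apart.

The quantity of interest is $\Delta_i=\eta_i-\max_{\ell\ne i}\eta_\ell$, where $\eta_1,\ldots,\eta_k$ are the real-world means and larger is better. It is the parameter of multiple comparisons with the best (MCB; Chang and Hsu 1992), and its negative part is the optimality gap of system $i$. Song and Nelson (2019) construct asymptotically valid MCB CIs under input uncertainty. Their input-output uncertainty comparisons (IOU-C) procedure seeks the highest possible resolution by using the *common-input-data (CID) effect*: errors caused by shared data partly cancel in differences. Their analysis leaves open what the highest possible resolution is.

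There is reason to expect room for improvement. MCB controls the errors in many differences at once, whereas $\Delta_i$ is one number. Moreover, when $k$ is large, most of the error in its plug-in estimator can be bias, which one may hope to correct. *We show that for linear CID effects, whatever their dependence structure, these possibilities gain at most a universal constant factor in the worst case.*

Related work falls into three groups. The first designs valid procedures. Corlu and Biller (2013) and Song et al. (2015) find that input uncertainty puts a floor under the indifference zones of their procedures. Gonzalez-Hodar et al. (2025) treat nonparametric inputs. Mak et al. (1999) bound optimality gaps in stochastic programming, and Chernozhukov et al. (2013) give confidence bounds for an extremum of correlated estimates.

The second group studies the difficulty of estimating a maximum. Hirano and Porter (2012) rule out regular estimators. Minimax rates are known for particular structures, such as independent errors (Lepski et al. 1999) and the $\ell_1$ and $\ell_2$ norms of a normal mean (Cai and Low 2011, Collier et al. 2017). These norms are maxima of strongly correlated linear functions, and for both the plug-in estimator is *not* rate optimal. To our knowledge, no matching bounds were available for a general covariance matrix or a general class of functions.

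The third group has different targets: inference on an empirically selected winner (e.g., arXiv:2612.38403) and simultaneous CIs for all coordinates of a mean (arXiv:2612.47154). A lower bound for all coordinates together does not give one for a single function of them.

Our results are as follows.

1. For normal errors with any covariance matrix, the best worst-case half-width for a single $\Delta_i$ is within a universal constant of the half-width needed for all pairwise comparisons (Theorem 1). The bound applies even to deciding whether system $i$ is clearly best or clearly inferior.
2. The same holds with no assumption on the input distribution, at every sample size, for every finite family of bounded response functions of one input observation (Theorem 2). In both models, estimating the optimal value is as hard as estimating all $k$ means uniformly (Corollary 1).
3. For smooth parametric models, the first bound holds asymptotically (Corollary 2). Without linearity or smoothness, and for any dominated input family, single comparisons can be converted into a selection rule at a cost polynomial in $\log\log k$ (Theorem 3).

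The constants are large and we have not optimized them. The results identify how resolution depends on the problem, and they do not exclude constant-factor gains or gains at favorable configurations.

Section 2 illustrates the main idea, and Section 3 defines resolution. Section 4 states the results for linear CID effects, and Section 5 gives the construction behind them. Section 6 treats nonlinear models. All proofs are in the electronic companion that follows the references.

## 2. Illustration

Suppose a firm may undertake any combination of $p$ projects, so that $k=2^p$. Project $j$ has unknown mean profit $\theta_j$, and the data provide independent estimates $W_j\sim\mathrm N(\theta_j,1)$. The optimal value is $\sum_j\theta_j^+$. At $\theta=0$ its plug-in estimator has bias $p/\sqrt{2\pi}$. The estimator of Cai and Low (2011) has error $O(p/\sqrt{\log p})$ at every $\theta$, so here most of the plug-in error can be removed.

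Now suppose side constraints rule out some combinations. The following informal argument suggests why the improvement can disappear. Let the $\theta_j$ be independent $\mathrm N(0,\lambda)$ for a small constant $\lambda$. The ideal combination earns order $\sqrt\lambda\,p$. It takes $p$ bits to describe, but the data reveal only order $\lambda p$ of them. Allow only $\exp(A\lambda p)$ randomly chosen combinations, where $A$ is a large constant.

For typical $\theta$, the best allowed combination then earns only $O(\lambda p)$. On the other hand, there are more allowed combinations than the data can distinguish. Conditioning $\theta$ so that its ideal combination is allowed therefore barely changes the distribution of the data, although it raises the optimal value by order $p$.

The example offers two lessons. First, the mean configuration matters, so a general lower bound must be free to choose it. Second, *removing* systems can make a comparison harder. In a general problem the systems form clusters at many scales, and Section 5 removes systems at all scales at once.

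## 3. Framework for Resolution Limits

A *model* consists of real-world data with distribution $P_\theta$, $\theta\in\Theta$, and response surfaces $\eta_1(\theta),\ldots,\eta_k(\theta)$, where $k\ge2$. To represent arbitrary mean configurations, we give each system a deterministic cost $c_\ell\in\mathbb R$ and set
$$\Delta_i^c(\theta)=\eta_i(\theta)-c_i-\max_{\ell\ne i}\{\eta_\ell(\theta)-c_\ell\}.$$
Costs move the means without changing the CID effects. We call the systems $\ell\ne i$ the *rivals*. Procedures may randomize, and they know the response surfaces and the costs. *Our lower bounds therefore hold with unlimited simulation effort.*

The *resolution* for system $i$ is
$$r_i(\alpha)=\sup_{c}\ \inf\Big\{\delta:\ \text{some estimator }\widehat\Delta\text{ has }\inf_\theta P_\theta\{|\widehat\Delta-\Delta_i^c(\theta)|\le\delta\}\ge1-\alpha\Big\}.$$
We say that system $i$ is *$(\delta,\alpha)$-inseparable* if, for some $c$, every test of
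$$\Delta_i^c(\theta)\ge\delta\qquad\text{against}\qquad\Delta_i^c(\theta)\le-\delta$$
errs with probability greater than $\alpha$ at some $\theta$ in one of the two hypotheses.

Inseparability persists when $\delta>0$ is decreased. It implies $r_i(\alpha)\ge\delta$, since the sign of a more accurate estimator would be a successful test. It also limits CIs of random length: no CI can have coverage $1-\alpha/2$ and, with probability $1-\alpha/2$, length below $2\delta$ at every $\theta$.

For an upper bound, let $\widehat\eta_\ell$ be the plug-in estimator of $\eta_\ell$, and let $Z_\ell=\widehat\eta_\ell-\eta_\ell(\theta)$.

**Plug-in Comparisons**

1. Find the smallest $q=q(\alpha)$ such that $P_\theta\{\max_{j,\ell}(Z_j-Z_\ell)\le q\}\ge1-\alpha$ for all $\theta$.
2. For each $i$, report $\widehat\eta_i-c_i-\max_{\ell\ne i}(\widehat\eta_\ell-c_\ell)\pm q(\alpha)$.

This is an idealized, equal-width version of plug-in IOU-C in which the intervals are not extended to contain 0. On the event in Step 1 all $k$ intervals cover, for every $c$. Hence
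$$r_i(\alpha)\le q(\alpha).\tag{1}$$

Throughout, $C$ denotes a universal constant whose value may change between appearances. We write $x\gtrsim y$ for $x\ge y/C$.

## 4. Resolution under Linear CID Effects

### 4.1. Normal Errors

**Model N.** The data are $W\sim\mathrm N(\theta,I_d)$ with $\theta\in\mathbb R^d$. For known vectors $t_1,\ldots,t_k$, we have $\eta_\ell(\theta)=t_\ell^\top\theta$ and $\widehat\eta_\ell=t_\ell^\top W$.

This is the linear, normal approximation of Song and Nelson (2019) in standardized coordinates. If system $\ell$ has gradient $\beta_\ell$ and the input parameter estimator has covariance $\Sigma/m$, then $t_\ell=\Sigma^{1/2}\beta_\ell/\sqrt m$.

The model also covers sample means $\bar Y\sim\mathrm N(\mu,\Omega)$ with $\mu$ unknown and any known $\Omega$, which may combine CID effects with common random numbers. To see this, take $t_\ell^\top$ to be the rows of $\Omega^{1/2}$, so that $\mu=\Omega^{1/2}\theta-c$ and $\bar Y=\Omega^{1/2}W-c$.

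**THEOREM 1.** *In Model N, let $0<\alpha\le1/4$ and $q(\alpha)>0$. Then every system $i$ is $(q(\alpha)/C,\alpha)$-inseparable. In particular,*
$$q(\alpha)/C\le r_i(\alpha)\le q(\alpha),$$
*where $C$ does not depend on $k$, $d$, $i$, $\alpha$ or $t_1,\ldots,t_k$.*

The proof shows that both sides are of order
$$\mathrm E\max_\ell Z_\ell+\max_\ell\sqrt{\mathrm{Var}(Z_\ell-Z_i)\log(2/\alpha)}.$$
The first term is the bias of the plug-in optimal value when all systems are tied. The covariance may be singular, as it is when the systems outnumber the input parameters.

### 4.2. Nonparametric Inputs

**Model E.** The data are $m\ge1$ independent observations from a distribution $F$ on a measurable space, and the parameter $F$ ranges over all distributions. For known bounded measurable functions $h_1,\ldots,h_k$, we have $\eta_\ell(F)=\int h_\ell\,dF$. The estimator $\widehat\eta_\ell$ is the sample average of $h_\ell$.

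Here one observation is a complete input scenario, such as one day's arrivals, and $h_\ell$ is the expected output of system $\ell$ given that scenario. This is the setting of sample average approximation.

**THEOREM 2.** *In Model E, let $0<\alpha\le1/4$ and $q(\alpha)>0$. Then every system $i$ is $(q(\alpha)/C,\alpha)$-inseparable, and $q(\alpha)/C\le r_i(\alpha)\le q(\alpha)$. The constant does not depend on $k$, $m$, $i$, $\alpha$, the functions $h_\ell$ or their bounds.*

Taking system $i$ to be an added system with known mean gives a statement about the optimal value $V^c=\max_\ell(\eta_\ell-c_\ell)$.

**COROLLARY 1.** *In Models N and E,*
$$\frac1C\sup_\theta\mathrm E_\theta\max_\ell|Z_\ell|\ \le\ \sup_c\ \inf_{\widehat V}\ \sup_\theta\ \mathrm E_\theta|\widehat V-V^c(\theta)|\ \le\ \sup_\theta\mathrm E_\theta\max_\ell|Z_\ell|,$$
*and the plug-in estimator satisfies the upper bound.*

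*Remark:* The supremum over $c$ cannot be dropped. The unconstrained problem in Section 2 is a counterexample.

## 5. Constructing Indistinguishable Configurations

The usual lower bound for a maximum compares one configuration with a mixture of alternatives. That is not enough here. In Model N a chi-square test detects any departure of sufficiently large order $d^{1/4}$ from a given $\theta$, so in Section 2 this method yields at most order $p^{3/4}$. We need a mixture on both sides.

Let $U\in\mathbb R^d$ have independent coordinates, either all standard normal or all uniform on $\{-1,1\}$. Write $P$ for its law, and let $G\sim\mathrm N(0,I_d)$. For a finite $T\subset\mathbb R^d$ and a nonempty $S\subseteq T$, define
$$M_S(U)=\max_{u\in S}u^\top U,\qquad b=\mathrm EM_T(U),\qquad g=\mathrm EM_T(G),\qquad\sigma=\max_{u\in T}\|u\|.$$
Let data $X$ be generated from $U$ by a fixed Markov kernel. We call the kernel *$\lambda$-noisy* if, under $P$,
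$$\mathrm E\big[P\{U\in B\mid X\}^2\big]\le P\{U\in B\}^{2/(1+\lambda)}\quad\text{for every Borel set }B.\tag{2}$$

We use two published results.

**Majorizing measures** (Talagrand 1987; Talagrand 2014, Chapter 2). A sequence of successively finer partitions $\mathcal A_0,\mathcal A_1,\ldots$ of $T$ is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$. Write $A_n(u)$ for the cell of $\mathcal A_n$ that contains $u$. Let $\gamma_2(T)$ be the minimum over admissible sequences of
$$\max_{u\in T}\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(u).$$
There is a universal $L\ge1$ such that, for every finite $T$ and either law of $U$,
$$\mathrm EM_T(U)\le L\gamma_2(T),\qquad\gamma_2(T)\le L\,\mathrm EM_T(G).\tag{3}$$

**Hypercontractivity** (Bonami 1970, E. Nelson 1973). If $f_j$ is the degree-$j$ part of $f\in L^2(P)$ in the Hermite or Walsh expansion, then for $0\le\lambda\le1$,
$$\sum_j\lambda^j\|f_j\|_2^2\le\|f\|_{1+\lambda}^2.\tag{4}$$

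Let $s$ be the smallest integer with $2^{s/2}\ge20L^2$, and from now on fix $\lambda=10^{-4}2^{-s}$. Both are universal constants. Let $I=I(U)\in T$ maximize $u^\top U$, with ties broken in a fixed order.

**Multiscale Thinning**

1. Take an admissible sequence that attains $\gamma_2(T)$ and consists of singletons from some level $N>s$ on.
2. Set $B_n=1$ for $n\le s$ and $B_{s+j}=2^{2^j}$ for $j\ge1$. Form a tree of depth $N$ in which each node at depth $n-1$ has $B_n/B_{n-1}$ children.
3. Label the root $T$. Given that a node at depth $n-1$ has label $A$, label its children independently, choosing $A'\in\mathcal A_n$ with probability $P\{I\in A'\mid I\in A\}$.
4. Let $u^{(1)},\ldots,u^{(B_N)}$ be the points that label the leaves. Return the set $S$ of these points and the distribution $Q=B_N^{-1}\sum_vP\{\,\cdot\mid I=u^{(v)}\}$.

Under $Q$, the maximizer over $T$ always lies in $S$. Under $P$, the set $S$ is too small at every scale to compete with $T$. The next result says that the data cannot tell which law generated $U$. We write $P_X$ and $Q_X$ for the two laws of $X$, and $\mathrm{TV}$ for total variation distance.

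**PROPOSITION 1.** *Suppose $b\ge40\sigma>0$, $g\le5b$, and the kernel is $\lambda$-noisy. Then some outcome $(S,Q)$ of Multiscale Thinning satisfies*
$$P\{M_S(U)>b/2\}\le0.02,\qquad Q\{M_S(U)<3b/4\}+\mathrm{TV}(P_X,Q_X)\le0.04.$$

This becomes a statement about comparisons once $U$ is embedded in a model.

**PROPOSITION 2.** *Suppose a model contains parameter values $\theta(U)$ such that, for constants $e_\ell$ and $a>0$,*
$$\eta_\ell(\theta(U))-\eta_i(\theta(U))=e_\ell+a\,u_\ell^\top U,\qquad\ell\ne i.$$
*If $T=\{u_\ell:\ell\ne i\}$ and the kernel $U\mapsto P_{\theta(U)}$ meet the conditions of Proposition 1, then system $i$ is $(ab/8,\alpha)$-inseparable for every $\alpha\le1/4$.*

*Remark:* Reproducing an output distribution with a random codebook is the soft covering method of Wyner (1975), and layered codebooks appear in Cuff (2013). Random subclasses are used to make testing hard in Goldreich et al. (1998). What we add is to place the codebook on an optimal chaining tree. Inequality (2) then permits the same shift of $s$ levels at every scale.

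## 6. Nonlinear Simulation Models

### 6.1. Asymptotic Resolution

Theorem 1 transfers to smooth parametric models, with a constant that is still free of $k$ and of the number of input parameters.

**COROLLARY 2.** *Let the data be $m$ independent observations from a family $F_\theta$, $\theta\in\Theta\subseteq\mathbb R^p$. Suppose the family is differentiable in quadratic mean at an interior point $\theta_0$, with nonsingular Fisher information $\Sigma^{-1}$. Suppose each $\eta_\ell$ is differentiable at $\theta_0$ with gradient $\beta_\ell$. For $0<\alpha\le1/4$, let $q$ be the $(1-\alpha)$-quantile of $\max_{j,\ell}(\beta_j-\beta_\ell)^\top\Sigma^{1/2}G$, where $G\sim\mathrm N(0,I_p)$, and assume $q>0$.*

*Then, even if $\Theta$ is restricted to a fixed neighborhood of $\theta_0$, every system is $(q/(C\sqrt m),\alpha)$-inseparable for all sufficiently large $m$.*

### 6.2. Finite-Sample Resolution

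Without linearity, one comparison can be much easier than all of them. Let $k\ge3$ and $\theta\in\{1,\ldots,k\}$. Let each observation be a standard normal vector in $\mathbb R^k$ with 1 added to coordinate $\theta$, and set $\eta_\ell(\theta)=-\mathbf 1\{\ell=\theta\}$. Then $\Delta_i^c$ depends only on whether $\theta$ equals $i$, equals a fixed cheapest rival, or is neither. At fixed $\alpha$, a number of observations independent of $k$ determines it. Estimating all the $\Delta_i^0$ to within $1/3$ identifies $\theta$, which takes order $\log k$ observations.

What survives in general is a link between comparison and selection.

**THEOREM 3.** *Let observations be independent draws from $F_\theta$, where the family $\{F_\theta\}$ is dominated by a $\sigma$-finite measure. Let $\eta_1,\ldots,\eta_k$ be arbitrary real functions of $\theta$, and fix $i$ and $\delta>0$. Suppose that for each nonempty set $S$ of rivals, some estimator based on $m$ observations is within $\delta$ of $\eta_i-\max_{\ell\in S}\eta_\ell$ with probability at least $3/4$ at every $\theta$.*

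*Let $J=\lceil\log_2\log_2k\rceil$ and $0<\alpha\le1/4$. Then there is a rule that uses at most*
$$Cm(J+1)\log\frac{J+1}{\alpha}$$
*observations and, at every $\theta$, selects a system within $(2J+5)\delta$ of the best with probability at least $1-\alpha$.*

If the $\eta_\ell$ are bounded, the hypothesis follows from $r_i(1/4)<\delta$, because a large cost removes a rival. Thus, for such models, assessing a given solution cannot require much less data than finding a good one. The theorem allows steady-state means, quantiles and replications that consume any number of inputs.

*Remark:* The rule comes from a minimax argument, and we make no claim about its computing time. We do not know whether the dependence on $J$ is necessary. Related reductions from refutation to learning, with polynomial loss in sample size, are given by Vadhan (2017) and Kothari and Livni (2018).

## Electronic Companion

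### EC.1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For every nonempty $S\subseteq T$ we have $\mathrm{Var}\,M_S(U)\le2\sigma^2$ under $P$. In the normal case this follows from the Poincaré inequality. For signs, let $u^*$ be the maximizer in $S$ and let $U'$ be an independent copy of $U$. The Efron–Stein inequality bounds the variance by $\sum_j\mathrm E[(u_j^*)^2(U_j-U_j')^2]\le2\sigma^2$. Chebyshev's inequality now gives
$$P\{|M_S(U)-\mathrm EM_S(U)|\ge b/4\}\le32\sigma^2/b^2\le0.02.\tag{EC.1}$$

*Step 1: The maximum under $P$.* Fix any outcome of the thinning. For $n\le N$, every cell of $\mathcal A_n$ that meets $S$ labels one of the $B_n$ nodes at depth $n$. For $n>N$, at most $|S|\le B_N\le B_n$ cells meet $S$. The restrictions of $\mathcal A_s,\mathcal A_{s+1},\ldots$ to $S$ therefore form an admissible sequence for $S$, and
$$\gamma_2(S)\le\max_{u\in S}\sum_{j\ge0}2^{j/2}\operatorname{diam}A_{s+j}(u)\le2^{-s/2}\gamma_2(T).$$
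By (3), $\mathrm EM_S(U)\le L^22^{-s/2}g\le g/20\le b/4$. Together with (EC.1), this proves the first inequality for every outcome.

*Step 2: The maximum under $Q$.* Write $\mathrm E_*$ for expectation over the labels. The label of each leaf is distributed as $I$, so $\mathrm E_*Q=P$. Under $Q$ we have $I\in S$, and hence $M_S(U)=M_T(U)$. By (EC.1),
$$\mathrm E_*Q\{M_S(U)<3b/4\}=P\{M_T(U)<3b/4\}\le0.02.\tag{EC.2}$$

*Step 3: The laws of the data.* For a cell $A$, let $p_A=P\{I\in A\}$. Cells with $p_A=0$ are never drawn and are omitted below. Given $I\in A$, the density of $X$ with respect to $P_X$ is
$$R_A(X)=P\{I\in A\mid X\}/p_A.$$
Thus $Q_X$ has density $\Lambda=B_N^{-1}\sum_vR_{\{u^{(v)}\}}$ with respect to $P_X$.

Consider two leaves whose last common ancestor has depth $n$. That ancestor has label $A\in\mathcal A_n$ with probability $p_A$. If $n<N$, then given $A$ the two leaf labels are independent, and each is distributed as $I$ given $I\in A$. Since $\sum_{u\in A}(p_{\{u\}}/p_A)R_{\{u\}}=R_A$, the product of the two densities has conditional mean $R_A^2$. This is also true if $n=N$, when the leaves coincide. Consequently,
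$$\mathrm E_*\int\Lambda^2\,dP_X=\sum_{n=0}^N\pi_n\kappa_n,\qquad\kappa_n=\sum_{A\in\mathcal A_n}p_A\int R_A^2\,dP_X,$$
where $\pi_n$ is the probability that two independent uniformly chosen leaves have their last common ancestor at depth $n$.

We have $\pi_n=0$ for $n<s$, and $\pi_{s+j}\le1/B_{s+j}\le2\cdot2^{-2^j}$ for $j\ge0$. By (2) and concavity,
$$\kappa_n\le\sum_{A\in\mathcal A_n}p_A^{(1-\lambda)/(1+\lambda)}\le|\mathcal A_n|^{2\lambda/(1+\lambda)}\le2^{2\lambda2^n}.$$
Put $\tau=2\lambda2^s=2\times10^{-4}$. The function $x\mapsto2^{x2^j}-1$ is convex and vanishes at 0. Comparing its values at $\tau$ and $1/2$ gives $\kappa_{s+j}-1\le2\tau\,2^{2^j/2}$. Hence
$$\mathrm E_*\int(\Lambda-1)^2\,dP_X=\sum_n\pi_n(\kappa_n-1)\le4\tau\sum_{j\ge0}2^{-2^j/2}\le7\tau.$$
By the Cauchy–Schwarz inequality, $\mathrm E_*\mathrm{TV}(P_X,Q_X)\le\frac12\sqrt{7\tau}<0.02$. Adding (EC.2) shows that some outcome satisfies the second inequality. ∎

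**Proof of Proposition 2.** Take $(S,Q)$ from Proposition 1. Set $c_i=0$ and $c_\ell=e_\ell+5ab/8+K\mathbf 1\{u_\ell\notin S\}$ for $\ell\ne i$. Then
$$\Delta_i^c(\theta(U))=\frac{5ab}8-\max_{\ell\ne i}\big(a\,u_\ell^\top U-K\mathbf 1\{u_\ell\notin S\}\big).$$
For large enough finite $K$, we have $P\{\Delta_i^c\ge ab/8\}\ge0.97$. Also, $\Delta_i^c\le-ab/8$ whenever $M_S(U)\ge3b/4$.

Suppose a test errs with probability at most $1/4$ throughout both hypotheses. Under $P_X$ it declares system $i$ best with probability at least $0.75\times0.97>0.7$. Under $Q_X$ it does so with probability at most $0.25+Q\{M_S(U)<3b/4\}$. These probabilities differ by at most $\mathrm{TV}(P_X,Q_X)$. It follows that $0.7\le0.25+0.04$, a contradiction. ∎

### EC.2. Proof of Theorem 1

Let $u_\ell=t_\ell-t_i$ and $T=\{u_\ell:\ell\ne i\}$. Take $U$ standard normal, so that $b=g$. Since $q(\alpha)>0$, we have $\sigma>0$. Gaussian concentration, applied to $\max_{\ell\ne i}(Z_\ell-Z_i)$ and to $\max_{\ell\ne i}(Z_i-Z_\ell)$, gives
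$$q(\alpha)\le2g+2\sigma\sqrt{2\log(2/\alpha)}.\tag{EC.3}$$
We match the two terms separately.

Choose a rival $\ell$ with $\|u_\ell\|=\sigma$, and let $z_\alpha$ be the upper $\alpha$ point of the standard normal distribution function $\Phi$. Consider the two values $\theta_\pm=\pm z_\alpha u_\ell/(2\sigma)$. Give systems $i$ and $\ell$ cost 0 and all other systems a large cost, so that $\Delta_i^c(\theta_\pm)=\mp\sigma z_\alpha/2$. By the Neyman–Pearson lemma, every test errs at one of these values with probability at least $\Phi(-z_\alpha/2)>\alpha$. Thus system $i$ is inseparable at the margin
$$\delta_1=\sigma z_\alpha/2\gtrsim\sigma\sqrt{\log(2/\alpha)},$$
where the inequality uses $\alpha\le1/4$.

If $g<40\sigma$, then also $\delta_1\gtrsim g$. Otherwise, set $\theta(U)=\sqrt\lambda\,U$. The standard normal vectors $U$ and $W/\sqrt{1+\lambda}$ then have coordinatewise squared correlation $\lambda/(1+\lambda)$, so
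$$\mathrm E\big[\mathrm E[f(U)\mid W]^2\big]=\sum_j\Big(\frac\lambda{1+\lambda}\Big)^j\|f_j\|_2^2\le\|f\|_{1+\lambda}^2$$
by (4). Taking $f$ to be an indicator gives (2). Proposition 2 with $a=\sqrt\lambda$ yields inseparability at the margin $\sqrt\lambda\,g/8\gtrsim g$.

In either case the larger available margin $\delta$ satisfies
$$\delta\gtrsim g+\sigma\sqrt{\log(2/\alpha)}.\tag{EC.4}$$
The theorem follows from (EC.3) and (1). ∎

### EC.3. Proof of Theorem 2

For $\ell\ne i$, let $\psi_\ell=h_\ell-h_i$. Let $D=\max_\ell\sup_{x,x'}\{\psi_\ell(x)-\psi_\ell(x')\}$, which is positive because $q(\alpha)>0$. With $U_1,U_2,\ldots$ independent signs, define the worst-case Rademacher average
$$\mathcal R(n)=\sup_{x_1,x_1',\ldots,x_n,x_n'}\mathrm E\max_{\ell\ne i}\sum_{j=1}^nU_j\{\psi_\ell(x_j)-\psi_\ell(x_j')\},\qquad\mathcal R(0)=0.$$
It is finite and nonnegative. The following lemma supplies the condition $g\le5b$. Its proof uses a repetition device familiar from the theory of type in Banach spaces.

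**LEMMA 1.** *For any $m$ pairs $(x_j,x_j')$, the vectors $u_\ell=(\psi_\ell(x_j)-\psi_\ell(x_j'))_{j\le m}$ satisfy $\mathrm E\max_{\ell\ne i}u_\ell^\top G\le\sqrt{6\pi}\,\mathcal R(m)$.*

*Proof.* Let $1\le n\le m$ and $r=\lfloor m/n\rfloor\ge m/(2n)$. Repeat each of $n$ given pairs $r$ times, and fill the remaining positions with pairs having $x=x'$. A sum $Y$ of $r$ signs is symmetric, and
$$\mathrm E|Y|\ge(\mathrm EY^2)^{3/2}/(\mathrm EY^4)^{1/2}\ge\sqrt{r/3}.$$
Write each of the $n$ sums as an independent sign times its absolute value, and apply Jensen's inequality to the absolute values. This gives $\mathcal R(m)\ge\sqrt{r/3}\,\mathcal R(n)$, and therefore $\mathcal R(n)\le\sqrt{6n/m}\,\mathcal R(m)$.

Next write $G_j=\operatorname{sign}(G_j)\int_0^\infty\mathbf 1\{|G_j|>y\}\,dy$, and let $N_y$ count the $j$ with $|G_j|>y$. The signs are independent of the absolute values, and $\mathrm EN_y\le me^{-y^2/2}$. Hence
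$$\mathrm E\max_{\ell\ne i}u_\ell^\top G\le\int_0^\infty\mathrm E\,\mathcal R(N_y)\,dy\le\sqrt6\,\mathcal R(m)\int_0^\infty e^{-y^2/4}\,dy=\sqrt{6\pi}\,\mathcal R(m).\qquad∎$$

We now prove the theorem.

*Step 1: An upper bound on $q(\alpha)$.* By symmetrization, $\max_{\ell\ne i}(Z_\ell-Z_i)$ and $\max_{\ell\ne i}(Z_i-Z_\ell)$ have means at most $\mathcal R(m)/m$ under every $F$. Each is at most $D$, and each changes by at most $D/m$ when one observation changes. The bounded differences inequality gives
$$q(\alpha)\le2\mathcal R(m)/m+2D\omega,\qquad\omega=\min\big\{1,\sqrt{\log(2/\alpha)/m}\big\}.\tag{EC.5}$$

*Step 2: The term $D\omega$.* Choose $\ell$, $x$ and $x'$ with $\psi_\ell(x)-\psi_\ell(x')\ge D/2$. Let $y=4\alpha(1-\alpha)\le3/4$, and define $\xi>0$ by $(1-\xi^2)^m=\sqrt y$. Let $F_\pm$ put mass $(1\pm\xi)/2$ on $x$ and the rest on $x'$.

The squared Hellinger affinity between the two laws of the sample is $(1-\xi^2)^m>y$. Their total variation distance is therefore below $\sqrt{1-y}=1-2\alpha$, so every test errs at one of them with probability greater than $\alpha$.

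Set $c_i=0$ and $c_\ell=\{\psi_\ell(x)+\psi_\ell(x')\}/2$, and make the other costs large. This shows inseparability at the margin $\delta_1=\xi D/4$. Since $\log(1/y)\gtrsim\log(2/\alpha)$, we have
$$\xi^2=1-\exp\{-\log(1/y)/(2m)\}\gtrsim\omega^2,$$
and hence $\delta_1\gtrsim D\omega$.

*Step 3: The term $\mathcal R(m)/m$.* We may assume $\mathcal R(m)>0$. Choose $m$ pairs whose vectors $T=\{u_\ell:\ell\ne i\}$ have $b\ge0.9\,\mathcal R(m)$. Then $0<\sigma\le D\sqrt m$, and $g\le5b$ by Lemma 1. If $b<40\sigma$, then $\delta_1\gtrsim D/\sqrt m\gtrsim\mathcal R(m)/m$.

Otherwise, let $F_U$ assign, for each $j$, mass $(1+\lambda U_j)/(2m)$ to $x_j$ and mass $(1-\lambda U_j)/(2m)$ to $x_j'$. For constants $e_\ell$,
$$\eta_\ell(F_U)-\eta_i(F_U)=e_\ell+\frac\lambda{2m}u_\ell^\top U.$$

To verify (2), generate each observation as follows. Choose $j$ uniformly. With probability $\lambda$, choose between $x_j$ and $x_j'$ according to $U_j$, and otherwise toss a fair coin. Let $\mathcal J$ be the set of coordinates of $U$ consulted in the $m$ draws. It is independent of $U$.

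For $A\subseteq\{1,\ldots,m\}$, the event $A\subseteq\mathcal J$ requires a different draw for each element of $A$. Hence
$$\Pr\{A\subseteq\mathcal J\}\le m^{|A|}(\lambda/m)^{|A|}=\lambda^{|A|}.$$
The sample $X$ is a function of the auxiliary randomness and $(U_j)_{j\in\mathcal J}$. For $f$ with Walsh coefficients $\widehat f(A)$, conditional Jensen's inequality and (4) give
$$\mathrm E\big[\mathrm E[f(U)\mid X]^2\big]\le\sum_A\Pr\{A\subseteq\mathcal J\}\widehat f(A)^2\le\sum_A\lambda^{|A|}\widehat f(A)^2\le\|f\|_{1+\lambda}^2.$$
So the kernel is $\lambda$-noisy. Proposition 2 yields inseparability at the margin $\lambda b/(16m)\gtrsim\mathcal R(m)/m$.

In all cases the larger available margin $\delta$ satisfies
$$\delta\gtrsim\mathcal R(m)/m+D\omega.\tag{EC.6}$$
The theorem follows from (EC.5) and (1). ∎

### EC.4. Proofs of the Corollaries

**Proof of Corollary 1.** The plug-in error is at most $\max_\ell|Z_\ell|$, which proves the upper bound.

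For the lower bound, add a system $0$ with $t_0=0$ or $h_0=0$. Then $\Delta_0^c=-c_0-V^c$. Apply the preceding proofs with $i=0$ and $\alpha=1/4$, and let $\delta$ be the margin in (EC.4) or (EC.6). Those arguments need only $\sigma>0$ or $D>0$, respectively, and the corollary is trivial when this fails.

An estimator with worst-case mean absolute error below $\delta/4$ would give a successful test, by Markov's inequality. So the minimax error is at least $\delta/4$. Finally,
$$\max_\ell|Z_\ell|\le|Z_1|+\max_\ell Z_\ell+\max_\ell(-Z_\ell).$$
The mean of the right side is at most $\sigma+2g$ in Model N, and at most $D/\sqrt m+2\mathcal R(m)/m$ in Model E. Both are at most $C\delta$. ∎

**Proof of Corollary 2.** Apply Theorem 1 to the experiment $\mathrm N(h,\Sigma)$, $h\in\mathbb R^p$, with responses $\beta_\ell^\top h$. This gives costs $c$ and a margin $\delta=q/C$. Write $\Delta(h)$ for the resulting comparison parameter.

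In the original model, use the costs $\eta_\ell(\theta_0)+c_\ell/\sqrt m$, and call the comparison parameter $\Delta^{(m)}$. By differentiability,
$$\sqrt m\,\Delta^{(m)}(\theta_0+h/\sqrt m)\to\Delta(h)\quad\text{for every }h.$$

Suppose that for infinitely many $m$ some test succeeds at the margin $\delta/(2\sqrt m)$. Pass to a subsequence along which the power at $\theta_0+h/\sqrt m$ converges for every $h\in\mathbb Q^p$. Under differentiability in quadratic mean, such a limit is the power function of a test in the experiment $\mathrm N(h,\Sigma)$ (van der Vaart 1998, Corollary 9.5 and Theorem 15.1).

The limiting test errs with probability at most $\alpha$ at the rational points of the open sets $\{\Delta>\delta/2\}$ and $\{\Delta<-\delta/2\}$. Its power is continuous in $h$, so the same holds throughout these sets. This contradicts the choice of $c$. ∎

### EC.5. Proof of Theorem 3

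For a nonempty set $S$ of rivals, write $V_S(\theta)=\max_{\ell\in S}\eta_\ell(\theta)-\eta_i(\theta)$. Let $\varepsilon=\alpha/(4J+2)$.

By Hoeffding's inequality, the median of an odd number $r$ of independent copies of an assumed estimator misses by more than $\delta$ with probability at most $e^{-r/8}$. Thus a *block* $X$ of at most $Cm\log(1/\varepsilon)$ observations gives estimators with
$$P_\theta\{|\widehat V_S(X)-V_S(\theta)|>\delta\}\le\varepsilon\quad\text{for all }S\text{ and }\theta.\tag{EC.7}$$
Any randomization used by the estimators is included in $X$. The next lemma uses one block to reduce a list of candidates to about the square root of its size.

**LEMMA 2.** *Let $\mathcal K$ be a set of $K\ge1$ rivals, and let $v\in\mathbb R$. There is a randomized rule, based on one block, that returns a nonempty $\mathcal K'\subseteq\mathcal K$ with $|\mathcal K'|\le2\sqrt K/\varepsilon^2$ and satisfies*
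$$P_\theta\{V_{\mathcal K'}(\theta)<v-2\delta\}\le4\varepsilon\quad\text{whenever }V_{\mathcal K}(\theta)\ge v.$$

*Proof.* If $K\le\varepsilon^{-2}$, return $\mathcal K$. Assume $K>\varepsilon^{-2}$.

There are finitely many possible outputs and the family is dominated. The randomized rules therefore form a convex, weak-star compact set, on which the failure probability at each $\theta$ is affine and continuous. By the minimax theorem (Fan 1953), the least worst-case failure probability equals the supremum of the Bayes failure probabilities over finitely supported priors. It thus suffices to treat one such prior on $\{\theta:V_{\mathcal K}(\theta)\ge v\}$.

Let $I=I(\theta)$ be a best system in $\mathcal K$, and let $p_\ell(X)=\Pr\{I=\ell\mid X\}$. Set
$$\tau=\varepsilon/\sqrt K,\qquad\rho=1/(\varepsilon\sqrt K)<1,\qquad H=\{\ell\in\mathcal K:p_\ell(X)>\tau\}.$$
Independently of $(\theta,X)$, form $S$ by including each member of $\mathcal K$ independently with probability $\rho$. Return $H\cup S$ if it is nonempty and small enough, and return any singleton otherwise. We have $|H|\le\sqrt K/\varepsilon$ and $\mathrm E|S|=\sqrt K/\varepsilon$. By Markov's inequality, the union is too large with probability at most $\varepsilon$.

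Let $\varphi=\mathbf 1\{\widehat V_S(X)<v-\delta\}$, with $\varphi=1$ if $S$ is empty. If $I\in S$, then $V_S(\theta)\ge v$. Conditioning on $(\theta,S)$ and using (EC.7) gives $\mathrm E[\varphi\mathbf 1\{I\in S\}]\le\varepsilon\rho$. Conditioning instead on $(X,S)$ and dropping the terms in $H$, we obtain
$$\mathrm E\Big[\varphi\sum_{\ell\in\mathcal K\setminus H}p_\ell(X)\frac{\mathbf 1\{\ell\in S\}}\rho\Big]\le\varepsilon.$$

Given $X$, the sum has mean $\Pr\{I\notin H\mid X\}$ and variance at most $\sum_{\ell\in\mathcal K\setminus H}p_\ell^2/\rho\le\tau/\rho=\varepsilon^2$. Replacing the sum by its mean therefore changes the expectation by at most $\varepsilon$. It follows that
$$\Pr\{\varphi=1,\ I\notin H\}\le2\varepsilon.$$
By (EC.7) we also have $\Pr\{\varphi=0,\ V_S(\theta)<v-2\delta\}\le\varepsilon$. Outside these two events, either $I\in H$ or $V_S(\theta)\ge v-2\delta$. Adding the probability that the union is too large gives $4\varepsilon$. ∎

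The selection rule has three stages, and it uses fresh observations in every stage and round.

1. Let $\mathcal K_0$ be the set of all rivals. From one block, compute $v_0$, the largest multiple of $\delta$ not exceeding $\widehat V_{\mathcal K_0}-\delta$. With probability at least $1-\varepsilon$, we have $V_{\mathcal K_0}-3\delta\le v_0\le V_{\mathcal K_0}$.
2. For $j=0,\ldots,J-1$, apply Lemma 2 to $\mathcal K_j$ and $v_0-2j\delta$, obtaining $\mathcal K_{j+1}$. Only countably many rules are involved, so the combined rule is measurable. Except with further probability $4J\varepsilon$, we have $V_{\mathcal K_J}\ge V_{\mathcal K_0}-(2J+3)\delta$.
3. For each $\ell\in\mathcal K_J$, estimate $\eta_\ell-\eta_i$ to within $\delta$ with failure probability at most $\varepsilon^5/8$, using the same observations for all $\ell$. Assign system $i$ the estimate 0, and select the system in $\mathcal K_J\cup\{i\}$ with the largest estimate.

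With $A=2/\varepsilon^2$, Lemma 2 gives $|\mathcal K_{j+1}|/A^2\le(|\mathcal K_j|/A^2)^{1/2}$. Hence
$$|\mathcal K_J|\le A^2k^{2^{-J}}\le8\varepsilon^{-4}.$$
All estimates in Stage 3 are therefore accurate with probability at least $1-\varepsilon$, and in that case this stage loses at most $2\delta$.

Altogether, the selected system is within $(2J+5)\delta$ of the best with probability at least $1-(4J+2)\varepsilon=1-\alpha$. Stage 1, Stage 3 and each of the $J$ rounds use at most $Cm\log(1/\varepsilon)$ observations, which gives the stated sample size. ∎
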